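# Universality of the Admissibility-Preserving Input Realization under Time-Varying Proportional Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the admissibility-preserving input realization (APIR), a scalar differential equation introduced to enforce asymmetric actuator limits, can do the work of an entire nonlinear output-feedback controller. Its leakage parameter is taken sufficiently small, and it is driven by a command $k(t)e+b(t)$, where $e$ is the tracking error and the schedule $(k,b)$ is fixed in advance. For strict-feedback plants of any order $n$, periodic schedules approximate every continuous feedback of the error state, in the mean and on compact sets. One periodic schedule tracks to a prescribed accuracy for all plants of order $n$ that obey common bounds and whose linearizing input stays uniformly inside the limits. For a known plant and a uniformly admissible reference, $n+1$ schedules together give exponential tracking, inside a time-varying output corridor, from any compact subset of the exact feasible region. One schedule suffices outside a set of arbitrarily small probability, and a two-layer APIR extends this statement to rate limits. Clipping an affine command lacks this property, even with full state measurement. The results are existence theorems: the gains are large and fast, and bounded gains are obtained only for tracking to a prescribed accuracy.

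## I. Introduction

Safety-critical controllers must track a reference while the actuator and the output stay within their limits. The plant and the limits determine the initial states from which this is possible. A particular design usually reaches only part of that set, and its complexity grows with the plant order. It is therefore natural to ask how much controller structure the whole set requires.

For linear plants, clipped time-invariant linear feedback cannot globally stabilize three integrators [2], whereas combinations of several saturations can [3], [4]. Null controllable regions, and feedbacks that approach them, are studied in [5]. Nonlinear designs use auxiliary dynamics [6], barrier Lyapunov functions [7], or adaptive performance bounds [8]. Open-loop controllability can be converted into feedback if discontinuous state feedback is allowed [9]. When only the output is measured, the standard remedy is an observer whose order grows with that of the plant [10], [11].

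Time-varying gains can replace some of this structure. Brockett asked when a time-varying proportional output gain stabilizes a linear plant [12], and [13] treats a class of such plants. Miller used fast linear periodic probing to reproduce an ideal control law for uncertain linear plants [14]. Bounded linear time-varying feedback for linear plants is developed in [15]. We know of no result of this kind for constrained nonlinear plants of arbitrary order.

Kumar, Kumar and Sinha [1] introduced the APIR, a first-order system whose state is the plant input and cannot leave the actuator interval. Their admissibility-preserving control (APC) combines it with backstepping on sublevel sets that satisfy a compatibility condition. Their command cancels both the gain and the leakage of the APIR, so on these sets the loop behaves as unconstrained backstepping does. This leaves open whether the realization can accomplish anything that clipping cannot, and how much of the feasible region APC can reach.

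We answer both questions by using the nonlinearity of the APIR instead of cancelling it. In a suitable coordinate the APIR is an integrator between two soft walls. A time-varying gain adds any derivative of the tracking error, up to order $n$, to this integrator. A push against a wall takes a soft maximum or minimum. These operations suffice to evaluate any continuous function.

The contributions, all for sufficiently small leakage, are as follows.

- With a periodic proportional command, the APIR approximates any continuous function of the error state and of the current drift and input gain (Theorem 1). One schedule therefore serves a whole uniformly bounded class of plants with admissible linearizing inputs, to prescribed accuracy and for either control direction (Theorem 2).
- For a known plant, a uniformly admissible reference, a compact set of feasible states and any $M$, there are $M$ schedules such that each state is served by at least $M-n$ of them. One schedule serves the whole set if the plant is linear, or if a Lipschitz state feedback serves it uniformly (Theorem 3). No input-to-state stability, growth or compatibility condition is used.
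- For any distribution of feasible initial states, one schedule succeeds with probability arbitrarily close to one, also under rate limits (Corollaries 1 and 2).
- Examples show that clipping cannot replace the APIR, that one controller state is necessary, and that no continuous controller can remove the exceptional set in general (Section IV).

Several ideas are borrowed. Approximation with a single register is due to Hanin and Sellke [16], and approximation by differences of log-sum-exp functions to Calafiore, Gaubert and Possieri [17]. Steering a parametrized family with one schedule is the viewpoint of ensemble control [18]. The count $n+1$ follows the covering arguments of Ostrand [19] and Farber [20].

## II. Problem Formulation

Consider the plant
$$\dot x_i=f_i(\bar x_i)+g_i(\bar x_i)x_{i+1}\quad(1\le i\le n),\qquad x_{n+1}=u,\qquad y=x_1,\tag{1}$$
where $\bar x_i=(x_1,\dots,x_i)$. The actuator set is $\mathbb U=(u_{\min},u_{\max})$, with $u_{\min}<0<u_{\max}$ and length $\Delta$.

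**Assumption 1 (Model regularity).** The state space $\mathbb X$ is a product of open intervals. The functions $f_i,g_i$ are smooth for $i<n$ and $C^1$ for $i=n$, and no $g_i$ vanishes.

**Assumption 2 (Uniformly admissible reference).** The reference $y_d$ is $C^{n+1}$ and is bounded together with these derivatives. It is the output of a solution $(x_d,u_d)$ of (1) that stays in a compact subset of $\mathbb X\times\mathbb U$.

**Assumption 3 (Output corridor).** The ends of $\mathbb Y(t)=(\underline y(t),\overline y(t))$ are continuous or identically infinite, and $[y_d(t)-\varepsilon_y,y_d(t)+\varepsilon_y]\subset\mathbb Y(t)$ for some $\varepsilon_y>0$.

A solution is *safe* on a time interval if it exists there and $y(t)\in\mathbb Y(t)$.

The map $x\mapsto(y,\dot y,\dots,y^{(n-1)})$ is triangular, and its $i$th component is affine in $x_i$ with coefficient $g_1\cdots g_{i-1}\ne0$. It is thus a diffeomorphism onto an open set. With $e=y-y_d$ and the error state $\xi=(e,\dots,e^{(n-1)})$, the plant becomes
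$$e^{(n)}=\alpha(t,\xi)+\beta(t,\xi)u,\qquad \alpha(t,0)+\beta(t,0)u_d(t)=0.\tag{2}$$
The functions $\alpha,\beta$ are $C^1$. On some ball $|\xi|\le\rho_0$, these functions, their first derivatives and $1/\beta$ are bounded uniformly in $t$. In particular, $u_d$ is Lipschitz. We identify $x(0)$ with $\xi(0)$ and write
$$\zeta(t)=\big(\xi(t),\ \alpha(t,\xi(t)),\ \beta(t,\xi(t))\big)\in\mathbb R^{n+2}.$$

The APIR of [1] is
$$\dot u=p_1\big[\mathcal S(u)u_c-p_2u\big],\qquad 
\mathcal S(u)=\begin{cases}1-(u/u_{\max})^\gamma,&u\ge0,\\ 1-(u/u_{\min})^\gamma,&u\le0.\end{cases}\tag{3}$$
The constant $p_1>0$ and the even integer $\gamma\ge2$ are arbitrary and fixed. Only the leakage $p_2>0$ is tuned. We allow only commands of the form
$$p_1u_c=k(t)\,e+b(t).\tag{4}$$
The pair $(k,b)$ of piecewise continuous functions is called a *schedule*. It does not depend on measurements, so $u$ is the only state of the controller.

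The *feasible region* $\mathcal R$ consists of the initial states from which some measurable input with values in $\overline{\mathbb U}$ gives a safe solution on $[0,\infty)$ with $x-x_d\to0$. No controller succeeds outside $\mathcal R$.

**Problem 1 (Expressive power).** Determine which feedback laws (3)–(4) can reproduce.

**Problem 2 (Tracking on the feasible region).** Determine from which subsets of $\mathcal R$ the controller (3)–(4) can achieve safe exponential tracking.

## III. The Proportional APC Framework

### A. The APIR as a Programmable Register

Set $w=\int_0^u dv/\mathcal S(v)$. The zeros of $\mathcal S$ at the limits are simple, so the inverse $u=\sigma(w)$ maps $\mathbb R$ onto $\mathbb U$. Its derivative $\sigma'=\mathcal S(\sigma)$ is Lipschitz, lies in $(0,1]$, and vanishes at $\pm\infty$. The controller becomes
$$\dot w=k(t)e+b(t)-c\,\ell(w),\qquad c=p_1p_2,\qquad \ell=\sigma/\mathcal S(\sigma).\tag{5}$$
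Since $w\ell(w)\ge0$, we have $\frac{d}{dt}|w|\le|ke+b|$. Hence $u\in\mathbb U$ for as long as the plant solution exists.

Differentiation gives $\ell'=1-\sigma\mathcal S'(\sigma)/\mathcal S(\sigma)$, so $\ell'\ge1$ and $\ell'\to\infty$ at $\pm\infty$. Put $\lambda_+=\gamma/u_{\max}$ and $\lambda_-=\gamma/|u_{\min}|$. Near $u_{\max}$,
$$1/\mathcal S(v)=[\lambda_+(u_{\max}-v)]^{-1}+O(1).$$
Integrating this and its counterpart at $u_{\min}$ gives constants $C_\pm>0$ with
$$\lim_{w\to+\infty}e^{-\lambda_+w}\ell(w)=C_+,\qquad \lim_{w\to-\infty}e^{\lambda_-w}\ell(w)=-C_-.\tag{6}$$

An *instruction* is one of the following maps of a real variable $z$, where $\zeta$ is a parameter and $l$ is an affine function:
$$z\mapsto z+l(\zeta),\qquad T_+(z)=-\frac{\log(e^{-\lambda_+z}+1)}{\lambda_+},\qquad T_-(z)=\frac{\log(e^{\lambda_-z}+1)}{\lambda_-}.$$
Each is 1-Lipschitz in $z$. A *program* is a finite composition of instructions.

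**Lemma 1 (Density of programs).** Let $Z\subset\mathbb R^{n+2}$ and $I\subset\mathbb R$ be compact, let $\phi:Z\to\mathbb R$ be continuous, and let $\varepsilon>0$. Some program $\Pi$ satisfies $|\Pi(z,\zeta)-\phi(\zeta)|<\varepsilon$ on $I\times Z$.

*Proof.* Let $\lambda=\lambda_++\lambda_-$, and let $\zeta_1,\dots,\zeta_N\in Z$ be $r$-dense in $Z$. Define
$$l_i(\zeta)=\Lambda\,(2\zeta_i^\top\zeta-|\zeta_i|^2),\qquad P=\sum_i e^{l_i},\qquad Q=\sum_i e^{l_i+\lambda\phi(\zeta_i)}.$$
The ratio $Q/P$ is an average of the numbers $e^{\lambda\phi(\zeta_i)}$ with weights proportional to $e^{-\Lambda|\zeta-\zeta_i|^2}$. Nodes farther than $2r$ from $\zeta$ have total weight at most $Ne^{-3\Lambda r^2}$. Taking $r$ small and then $\Lambda$ large puts $\phi^*=\lambda^{-1}\log(Q/P)$ within $\varepsilon/3$ of $\phi$ on $Z$.

Consider
$$z'=Q(\zeta)e^{-\lambda_-z}-P(\zeta)e^{\lambda_+z}.\tag{7}$$
The right side vanishes at $z=\phi^*(\zeta)$, and its $z$-derivative is bounded above by a negative constant on $\mathbb R\times Z$. For large $T$, the time-$T$ flow is therefore within $\varepsilon/3$ of $\phi^*$ on $I\times Z$.

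The field (7) is a sum of $2N$ smooth fields, and the solutions in question stay in a compact set. By the Lie–Trotter product formula, its time-$T$ flow is within $\varepsilon/3$ of a finite composition of forward flows of the summands, uniformly on $I\times Z$.

The time-$s$ flow of $z'=-e^{l_i+\lambda_+z}$ adds $\lambda_+se^{l_i}$ to $e^{-\lambda_+z}$. It thus equals
$$z\mapsto T_+(z+l)-l,\qquad l=\big(l_i+\log(\lambda_+s)\big)/\lambda_+,$$
which is a program. The flows of the remaining summands are programs built from $T_-$ in the same way. ∎

The next lemma executes a program in an arbitrarily short time. It uses only the relation $e^{(n)}=\alpha+\beta u$ between continuous signals, and no model of the plant.

**Lemma 2 (Execution in a burst).** Let $Z\subset\mathbb R^{n+2}$ and $J\subset\mathbb U$ be compact, let $\kappa:Z\to\mathbb U$ be continuous, and let $\varepsilon>0$. There is $\delta>0$ with the following property. For every $\tau>0$ and all sufficiently small $c$, there are smooth $k,b$ supported in $(0,\tau)$ such that
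$$|u(\tau)-\kappa(\zeta(0))|<\varepsilon$$
whenever $u(0)\in J$, $\zeta(0)\in Z$, and $|\zeta(t)-\zeta(0)|\le\delta$ on $[0,\tau]$.

*Proof.* Apply Lemma 1 to $\phi=\sigma^{-1}\circ\kappa$ and $I=\sigma^{-1}(J)$ with accuracy $\varepsilon/2$. Put
$$a_+=\alpha+\beta u_{\max},\qquad a_-=\alpha+\beta u_{\min}.$$
The vector $(\xi,a_+,a_-)$ is an invertible linear function of $\zeta$. After splitting the additions, we may assume that each adds a constant, a multiple $\theta e^{(j)}$ with $j<n$, or a multiple $\theta a_\pm$.

Let the program have $m$ instructions, and let $R-1$ bound all its intermediate values on $I\times Z$. The instructions and $\sigma$ are 1-Lipschitz. It therefore suffices to perform each instruction on $w$, at the parameter $\zeta(0)$, with error below $\min\{\varepsilon,1\}/(2m)$ for all starting values in $[-R,R]$.

Give each instruction a slot of length $\tau/m$. Let $\varphi\ge0$ be smooth, of unit integral, and supported in the middle third of the slot. Let $\chi$ be a smooth function supported inside the slot, with values in $[0,1]$ and equal to $1$ on the middle third. We take $\delta\le1$.

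*Step 1: additions.* A constant $\theta$ is added by $k=0$, $b=\theta\varphi$. For the other additions take
$$k=(-1)^j\theta\varphi^{(j)},\qquad b=\pm B\dot\chi,$$
with $j=n$ for $a_\pm$. Integration by parts over the slot gives
$$\int(ke+b)\,dt=\theta\int\varphi\,e^{(j)}dt.$$
Also $\int|ke|\,dt\le A$ for some $A$ independent of $B$ and $c$. For fixed $B$, the state $w$ is bounded independently of $c$. The contribution of $c\,\ell(w)$ thus tends to zero uniformly as $c\to0$.

For $j<n$ take $B=0$. The error is at most $|\theta|\delta+o(1)$.

For $j=n$ and small $c$, we have $\pm w\ge B-R-A-1$ on the middle third. Choose $B$ so large that $u$ is there within $\delta$ of the corresponding limit. Then $|e^{(n)}-a_\pm(0)|\le C\delta$ on the support of $\varphi$, where $C$ depends only on $Z$ and $\mathbb U$. The error is at most $C|\theta|\delta+o(1)$.

A number $\delta$ that depends only on the program, $Z$ and $\mathbb U$ makes all these errors small enough for small $c$.

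*Step 2: the instruction $T_+$.* Take $k=0$ and $b=\dot w_0$, where $w_0=B\chi$. For small $c$ there is $B=B(c)>0$ with
$$\lambda_+C_+c\int_{\rm slot}e^{\lambda_+w_0}dt=1.\tag{8}$$
Put $z=w-w_0$ and $Y=e^{-\lambda_+z}$. Then $z=w$ at both ends of the slot, and $\dot Y=\lambda_+cY\ell(z+w_0)$.

Choose $R'$ with $e^{\lambda_+R'}>e^{\lambda_+R}+1$. By (6), for each $\nu>0$ there is $C_\nu$ such that
$$|\ell(w)-C_+e^{\lambda_+w}|\le\nu e^{\lambda_+w}+C_\nu\qquad(w\ge-R').$$
As long as $|z|\le R'$, it follows that
$$\big|\dot Y-\lambda_+C_+c\,e^{\lambda_+w_0}\big|\le\nu\lambda_+c\,e^{\lambda_+w_0}+\lambda_+e^{\lambda_+R'}C_\nu c.$$
By (8), the right side has integral at most $\nu/C_++o(1)$, and $\nu$ is arbitrary. Hence $Y$ stays within $o(1)$ of $[e^{-\lambda_+R},e^{\lambda_+R}+1]$, so $|z|<R'$ throughout the slot. The total increase of $Y$ is $1+o(1)$, which is the action of $T_+$.

*Step 3: the instruction $T_-$.* Repeat Step 2 with $w_0=-B\chi$, $Y=e^{\lambda_-z}$, and $\lambda_-C_-c\int e^{-\lambda_-w_0}dt=1$. ∎

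### B. Periodic APC for Output Tracking

Between bursts we set $k=b=0$. Then $\dot u=-cu$, so for small $c$ the APIR nearly holds the computed value. This solves Problem 1.

**Theorem 1 (Universality).** Let $Z\subset\mathbb R^{n+2}$ and $J\subset\mathbb U$ be compact, let $\kappa:Z\to\mathbb U$ be continuous, and let $L,\varepsilon>0$. For all sufficiently small $p_2$ there is a smooth periodic schedule with the following property. For every plant of order $n$, and every closed-loop solution on $[0,T]$ with $u(0)\in J$ along which $\zeta$ is $L$-Lipschitz and stays in $Z$,
$$\int_s^t|u-\kappa(\zeta)|\le\varepsilon(1+t-s),\qquad 0\le s\le t\le T.\tag{9}$$

*Proof.* Decrease $\varepsilon$ and enlarge $J$ so that $J\subset\mathbb U$ is a compact interval containing $0$ and the $\varepsilon$-neighborhood of $\kappa(Z)$. Choose a period $h\le\varepsilon/(2\Delta)$ such that $\kappa$ varies by at most $\varepsilon/4$ over distances up to $Lh$. Begin each period with the burst of Lemma 2, with accuracy $\varepsilon/4$ and length
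$$\tau\le\min\{\delta/L,\ \varepsilon h/(4\Delta)\}.$$
Apply zero command for the rest of the period.

During the hold, $u$ moves toward $0$. By induction, $u\in J$ at the start of every period. For small $c$, the hold changes $u$ by at most $\varepsilon/4$, so $|u-\kappa(\zeta)|\le3\varepsilon/4$ there. The burst contributes at most $\tau\Delta\le\varepsilon h/4$ to the integral. Each full period thus contributes at most $\varepsilon h$. The two incomplete periods together contribute at most $2h\Delta\le\varepsilon$. ∎

Because $\kappa$ may depend on $\alpha$ and $\beta$, the APIR can carry out feedback linearization without a model. Let $A$ be a Hurwitz companion matrix with last row $-q^\top$. The input
$$u^*=-(\alpha+q^\top\xi)/\beta\tag{10}$$
gives $\dot\xi=A\xi$. Call a plant, reference and initial error $\xi_0$ *$L$-regular* if $|\xi_0|\le L$ and the following hold on the tube $|\xi-e^{At}\xi_0|\le1/L$, $t\ge0$:

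- $\alpha$ and $\beta$ are defined, and they, their first derivatives and $1/\beta$ are bounded by $L$;
- $u_{\min}+1/L\le u^*\le u_{\max}-1/L$.

**Theorem 2 (One schedule for all regular plants).** Fix $n$, $A$, $L$, a compact $J\subset\mathbb U$, and $\varepsilon>0$. For all sufficiently small $p_2$, one smooth periodic schedule gives
$$|\xi(t)-e^{At}\xi_0|\le\varepsilon\qquad(t\ge0)$$
for every $L$-regular plant, reference and initial error, and every $u(0)\in J$. The sign of $\beta$ need not be known.

*Proof.* While a solution is in its tube, $\zeta$ lies in a compact set $Z$ that depends only on $A$, $L$ and $\mathbb U$, and on which (10) is a continuous map into $\mathbb U$. Since $u$ is bounded, $\zeta$ also has a uniform Lipschitz constant. Apply Theorem 1 to $\kappa=u^*$ with accuracy $\varepsilon'$.

With $\mathbf e$ the last unit vector, $\dot\xi=A\xi+\mathbf e\beta(u-u^*)$. Up to the first exit from the tube, (9) gives
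$$|\xi(t)-e^{At}\xi_0|\le2L\varepsilon'\sum_{j\ge0}\max_{j\le s\le j+1}\|e^{As}\|.$$
Choose $\varepsilon'$ so that the right side is less than $\min\{\varepsilon,1/L\}$. Then no exit occurs. ∎

### C. Input–Output Admissibility on the Feasible Region

From now on the plant, reference and corridor are known and satisfy Assumptions 1–3. A compact set $\mathcal K$ of initial states is *attained* if, for every compact $J\subset\mathbb U$ and all sufficiently small $p_2$, both of the following hold:

1. Some schedule makes all solutions from $\mathcal K\times J$ safe, with $x-x_d\to0$ exponentially and uniformly.
2. For each $\varepsilon>0$, some bounded schedule makes them safe, with $\limsup_{t\to\infty}|x-x_d|\le\varepsilon$.

Bursts alone do not give exact convergence, because improving their accuracy requires decreasing $c$. We first construct a terminal phase that works at a fixed $c$. Write $w_d=\sigma^{-1}(u_d)$.

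**Lemma 3 (Terminal phase).** There are $\rho\in(0,\varepsilon_y)$ and $h,c_0,C>0$ such that the following holds for all $0<c\le c_0$, all $t_0\ge0$, and all sequences $\delta_j\in(0,\rho]$. Some schedule on $[t_0,\infty)$ makes every solution with
$$|\xi(t_0)|+|w(t_0)-w_d(t_0)|\le\rho$$
safe, and gives
$$|\xi(t)|\le C\Big(2^{-j}+\sum_{i=0}^{j}2^{i-j}\delta_i\Big),\qquad t_0+jh\le t\le t_0+(j+1)h.\tag{11}$$
If the sequence $\delta_j$ is constant, the schedule is bounded.

*Proof.* We prescribe a function $w_0(t)$ and set $b=\dot w_0+c\,\ell(w_0)$. Then $z=w-w_0$ satisfies
$$\dot z=ke-c\,[\ell(w_0+z)-\ell(w_0)],\qquad u=\sigma(w_0+z).$$
Let $0<h<\min\{\rho_0,\varepsilon_y,1/4\}$. All estimates are made while $|\xi|+|z|\le h$. Until $h$ is fixed, constants $C$ do not depend on $h$, $c$, $t_0$ or $j$.

*Step 1: scaling.* On the period starting at $t_j=t_0+jh$, put
$$s=(t-t_j)/h,\qquad \eta=(e,h\dot e,\dots,h^{n-1}e^{(n-1)}),\qquad \omega=h^nz.$$
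Let $A_0$ be the shift matrix of the integrator chain. By (2),
$$\eta'=A_0\eta+\mathbf e\,[a(s)^\top\eta+m(s)\omega+r(s)],\qquad \omega'=h^{n+1}k\,\eta_1-\vartheta(s)\omega,\tag{12}$$
where
$$m=\beta\int_0^1\sigma'(w_0+\theta z)\,d\theta,\qquad \vartheta=hc\int_0^1\ell'(w_0+\theta z)\,d\theta\ge0,\qquad r=h^n\beta\,(\sigma(w_0)-u_d).$$
Here $a^\top\eta=h^n(\alpha+\beta u_d)$. We may take $|a|\le Ch$, since $|\alpha+\beta u_d|\le C|\xi|\le Ch^{1-n}|\eta|$.

*Step 2: an ideal period.* The numbers $m_j=\beta(t_j,0)\sigma'(w_d(t_j))$ are bounded and bounded away from zero. Let
$$\Gamma=\int_{1/2}^1e^{A_0(1-s)}\mathbf e\,ds.$$
The left eigenvectors of $e^{A_0}$ are the multiples of $\mathbf e^\top$, and $\mathbf e^\top\Gamma=1/2$. Hence $(e^{A_0},\Gamma)$ is controllable. Choose a row $F$ such that $e^{A_0}+\Gamma F$ is nilpotent, and a norm $\|\cdot\|$ in which this matrix has norm at most $1/4$. Choose $W$ with $\|\Gamma m_j\|\le W/4$ for all $j$ and $t_0$, and put
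$$V=\|\eta\|+W|\omega|.$$

The functions $1,s,\dots,s^{n-1}$ are linearly independent. So there is a smooth $\psi$ supported in $(0,1/2)$ with $\int\psi(s)(e^{A_0s}\eta)_1ds=F\eta$ for all $\eta$. Set $k=\psi(s)/(m_jh^{n+1})$.

If $a$, $r$, $\vartheta$ vanished and $m$ equaled $m_j\mathbf 1_{[1/2,1]}$, then (12) would give
$$\eta(1)=(e^{A_0}+\Gamma F)\eta(0)+\Gamma m_j\omega(0).$$
Followed by a reset of $\omega$ to zero, this multiplies $V$ by at most $1/4$.

*Step 3: choice of $w_0$.* Take $B>1+\sup|w_d|$ with $\sigma'(w)\le h$ for $|w|\ge B-1$. Take $c_0$ so that $c_0\ell'\le1$ on $[-B-1,B+1]$. Let $w_0$ be continuous and piecewise $C^1$, equal to $w_d$ at both ends of the period, and of the following form.

- On the first half it alternates between $B$ and $-B$, with short transitions inside $[-B,B]$.
- On the second half it equals $w_d$, except for an upward spike at the very end.

The transitions and the spike occupy an $s$-length of at most $h$. Since $\sigma(-B)<u_d<\sigma(B)$, pulse-width modulation at a high enough frequency, with short enough transitions and spike, gives
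$$\Big|\int_{t_j}^t(\sigma(w_0)-u_d)\Big|\le\delta_j$$
throughout the period, whatever the height of the spike. Since $\ell'\to\infty$, we can then make the spike so high that $\int_{\rm spike}\vartheta\,ds\ge\log(1/h)$ whenever $|z|\le1$.

*Step 4: estimates.* By construction, $\vartheta\le h$ outside the spike. Since $\beta$, $\sigma'$ and $w_d$ are Lipschitz,
$$\|m-m_j\mathbf 1_{[1/2,1]}\|_{L^1}\le Ch.$$
The time derivative of $\beta$ along the solution is bounded, so integration by parts gives $|\int_0^sr|\le C\delta_j$. Subtracting this primitive from $\eta_n$ turns the forcing in (12) into one bounded by $C\delta_j$.

Let $V_j=V(t_j)$. As $\vartheta\ge0$, Gronwall's inequality gives $V\le C(V_j+\delta_j)$ on the period. It also shows that, up to the spike, the solution is within $ChV_j+C\delta_j$ of the ideal one. During the spike, $\eta$ changes by at most $ChV_j+C\delta_j$, and $|\omega|$ is multiplied by at most $h$. Thus
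$$V_{j+1}\le(\tfrac14+Ch)V_j+C\delta_j.$$

Fix $h$ with $Ch\le1/4$. Now $V$ is equivalent to $|\xi|+|z|$. For $\rho$ small enough, the estimates keep $|\xi|+|z|<h$, so they hold for all time. This gives safety and (11).

If $\delta_j$ is constant, the modulation frequency, the transition slopes and the spike can be chosen uniformly in $j$, because $u_d$ is Lipschitz and $|w_d|<B-1$. Then $w_0$, $\dot w_0$, $k$ and $b$ are bounded. ∎

**Lemma 4 (Realization of sampled policies).** Let $\mathcal K$ be compact, and let $t_j=jT/N$. Suppose that the input $u=\kappa_j(\xi(t_j))\in\mathbb U$ on $[t_j,t_{j+1})$, $0\le j<N$, makes every solution from $\mathcal K$ safe on $[0,T]$ with $|\xi(T)|<\rho/2$. Suppose also that each $\kappa_j$ is continuous on the set of states reached at time $t_j$. Then $\mathcal K$ is attained.

*Proof.* By induction, the sets reached at the times $t_j$ are compact. By Tietze's theorem, each $\kappa_j$ extends continuously to $\mathbb R^n$ with values in a compact subinterval of $\mathbb U$. Enlarge $J$ to a compact subinterval of $\mathbb U$ whose interior contains these values, $0$ and $u_d(T)$.

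The sampled solutions fill a compact set of pairs $(t,\xi)$. This set has a compact neighborhood, relative to $0\le t\le T$, that consists of safe pairs. Let $Z$ be the image of that neighborhood under $(t,\xi)\mapsto(\xi,\alpha,\beta)$.

At each $t_j$ run the burst of Lemma 2 for $\kappa_j$, and then hold. On $[T-\tau,T]$ run a burst for the constant $u_d(T)$. Let the burst error, then $\tau$, then $c$ tend to zero. Since $u$ is bounded, the hypothesis $|\zeta(t)-\zeta(t_j)|\le\delta$ holds during each burst when $\tau$ is small.

Suppose that the actual state at $t_j$ converges to the sampled one, uniformly on $\mathcal K\times J$. By uniform continuity of $\kappa_j$ on compact sets, the actual input on $[t_j,t_{j+1}]$ then converges to the sampled input in $L^1$. Gronwall's inequality gives uniform convergence of the states on that interval.

By induction, for suitable bursts and all small $c$, the solutions are safe on $[0,T]$ and meet the hypothesis of Lemma 3 at $t_0=T$. Continue with that lemma. The choice $\delta_j=\rho2^{-j}$ gives exponential convergence, and a small constant $\delta_j$ gives the bounded schedule. In both cases $|x-x_d|\le C|\xi|$ near the reference. ∎

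We can now solve Problem 2.

**Theorem 3 (Coverage of the feasible region).** Let Assumptions 1–3 hold. Then $\mathcal R$ is open, and the following hold for every compact $\mathcal K\subset\mathcal R$.

(a) For every integer $M>n$ there are attained sets $\mathcal K_1,\dots,\mathcal K_M\subset\mathcal K$ such that each point of $\mathcal K$ belongs to at least $M-n$ of them. In particular, $n+1$ schedules cover $\mathcal K$.

(b) If the plant is linear on $\mathbb X=\mathbb R^n$, then $\mathcal K$ is attained.

(c) Suppose that a locally Lipschitz feedback $\kappa(t,x)\in\overline{\mathbb U}$ makes all solutions from $\mathcal K$ safe, with $x-x_d\to0$ uniformly on $\mathcal K$. Then $\mathcal K$ is attained.

*Proof.* *Step 1: finitely many inputs.* The feedback (10) is admissible near $\xi=0$, uniformly in time. Hence there is $\rho'>0$ such that, from $|\xi|<\rho'$ at any time, it is admissible, keeps $|\xi|<\rho/2$, and gives $\xi\to0$.

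Let $\mathcal R_T$ be the set of states that can be steered safely into $|\xi|<\rho'$ at some time not later than $T$. These sets are open and increasing, and their union is $\mathcal R$. Thus $\mathcal R$ is open and $\mathcal K\subset\mathcal R_T$ for some $T$.

Each point of $\mathcal K$ therefore has an input that is safe on $[0,T]$ and gives $|\xi(T)|<\rho/2$. These conditions persist under small changes of the initial state and $L^1$-small changes of the input. Step functions on dyadic subdivisions, with values in $\mathbb U$, are dense among the inputs. By compactness, finitely many of them serve all of $\mathcal K$. They share a subdivision $t_j=jT/N$ and a finite value set $\mathcal V\subset\mathbb U$.

*Step 2: a family of policies.* Let $\Phi_{j,v}$ be the flow from $t_j$ to $t_{j+1}$ under the constant input $v$. Put $O_N=\{|\xi|<\rho/2\}$. Going backward, let $O_{j,v}$ be the open set of states at $t_j$ from which $v$ is safe on $[t_j,t_{j+1}]$ and leads into $O_{j+1}$. Put $O_j=\bigcup_{v\in\mathcal V}O_{j,v}$. By Step 1, $E_0:=\mathcal K\subset O_0$.

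Given a compact $E_j\subset O_j$, choose compact sets $D_{j,v}\subset O_{j,v}$ whose interiors cover $E_j$, and put
$$E_{j+1}=\bigcup_{v\in\mathcal V}\Phi_{j,v}(D_{j,v})\subset O_{j+1}.$$
Choose $d>0$ so small that, for every $j<N$, each cube of side $d$ that meets $E_j$ lies in some $D_{j,v}$.

For $s\in\mathbb R$, consider the grid of hyperplanes $\{\xi_i\in s+d\mathbb Z\}$, $1\le i\le n$. At step $j$, assign to each open grid cube meeting $E_j$ a value $v$ such that $D_{j,v}$ contains the cube. This defines a sampled policy that keeps $\xi(t_j)\in E_j$ until a sample falls on the grid.

Let $G_s\subset\mathcal K$ be the set of initial states for which no sample with $j<N$ falls on the grid. It is relatively open. The policy is locally constant off the grid, so by Lemma 4 every compact subset of $G_s$ is attained.

*Step 3: general position.* For each $j<N$ and each input sequence in $\mathcal V^j$, regard the components of $\xi(t_j)$ as functions of $\xi(0)$. This gives a finite family $\mathcal P$ of $C^1$ functions on open subsets of $\mathbb R^n$, independent of $s$. If $\xi_0\in\mathcal K\setminus G_s$, the first sample on the grid shows that $s\in\pi(\xi_0)+d\mathbb Z$ for some $\pi\in\mathcal P$.

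Suppose that a point of $\mathcal K$ lies outside all of $G_{s_0},\dots,G_{s_n}$. Then
$$(s_0,\dots,s_n)\in\operatorname{image}(\pi_0,\dots,\pi_n)+d\mathbb Z^{n+1}$$
for some $\pi_0,\dots,\pi_n\in\mathcal P$. A $C^1$ image of an open subset of $\mathbb R^n$ is a null set in $\mathbb R^{n+1}$. For almost every $(s_1,\dots,s_M)$, each point of $\mathcal K$ therefore lies in at least $M-n$ of the sets $G_{s_i}$.

Give each point a compact neighborhood in $\mathcal K$ contained in every $G_{s_i}$ that contains the point, and pass to a finite subcover. Let $\mathcal K_i$ be the union of the selected neighborhoods contained in $G_{s_i}$. This proves (a).

*Step 4: linear plants.* Define $O_{j,v}$ and $O_j$ as in Step 2, but with $v$ ranging over $\mathbb U$. Solutions are affine in $(\xi,v)$, and the corridor and $O_N$ are convex. By backward induction, $\{(\xi,v):\xi\in O_{j,v}\}$ and its projection $O_j$ are convex. Average the constants $v$ with a partition of unity subordinate to the open cover $\{O_{j,v}\}$ of $O_j$. The result is a continuous $\kappa_j:O_j\to\mathbb U$ with $\xi\in O_{j,\kappa_j(\xi)}$. Lemma 4 gives (b).

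*Step 5: a given feedback.* Choose $T$ such that $\kappa$ gives $|\xi(T)|<\rho/2$ on $\mathcal K$. As $\theta\uparrow1$ and $N\to\infty$, the solutions under the sampled policy $\kappa_j=\theta\kappa(t_j,\cdot)$ converge to those under $\kappa$, uniformly on $[0,T]\times\mathcal K$. Lemma 4 gives (c). ∎

**Corollary 1 (One schedule for nearly all feasible states).** Let Assumptions 1–3 hold. For every Borel probability measure $\mu$ on $\mathcal R$ and every $\varepsilon>0$, some attained set has measure greater than $1-\varepsilon$. In particular, every finite subset of $\mathcal R$ is attained.

*Proof.* Take a compact $\mathcal K\subset\mathcal R$ with $\mu(\mathcal K)>1-\varepsilon/2$. Theorem 3(a) gives $\sum_i\mu(\mathcal K\setminus\mathcal K_i)\le n$. For $M>2n/\varepsilon$, some term is less than $\varepsilon/2$. For a set of $m$ points, use the uniform measure and $\varepsilon=1/m$. ∎

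*Remark 1 (Cost of the construction).* The proof requires $p_2$ to be exponentially small in the size of the excursions of $w$. The gains differentiate the output, so tolerance to noise is poor. The schedules of Theorem 3 depend on the model and are tied to the initial time. In the terminal phase the input keeps dithering, and only the plant state converges. Exact convergence uses an unbounded $b$. With the bounded schedules the command is bounded, so $u$ stays in a compact subset of $\mathbb U$ by [1, Theorem 1].

### D. Cascaded APIR for Magnitude and Rate Limits

Let $\mathbb S=(\dot u_{\min},\dot u_{\max})$ be a bounded interval containing $0$. The two-layer APIR of [1] drives (3) by the state $v$ of a second APIR, whose limits are
$$v_{\max}=\dot u_{\max}/p_1-p_2|u_{\min}|,\qquad v_{\min}=\dot u_{\min}/p_1+p_2u_{\max}.$$
If $v_{\min}<0<v_{\max}$, then $0<\mathcal S\le1$ implies $\dot u\in\mathbb S$. We apply the command (4) to the second layer and take $v(0)=0$.

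Let $\mathcal R_1$ be the set of pairs $(x(0),u(0))\in\mathbb X\times\mathbb U$ from which some Lipschitz input with $u\in\overline{\mathbb U}$ and $\dot u\in\overline{\mathbb S}$ gives a safe solution with $(x-x_d,u-u_d)\to0$.

**Corollary 2 (Magnitude, rate and output limits).** In addition to Assumptions 1–3, let $f_n,g_n$ be smooth, let $y_d^{(n+2)}$ be continuous and bounded, and let $\dot u_d$ stay in a compact subset of $\mathbb S$. Let $\mu$ be a Borel probability measure on $\mathcal R_1$, and let $\varepsilon>0$. Then some choice of layer parameters and one schedule give $u\in\mathbb U$, $\dot u\in\mathbb S$, $y\in\mathbb Y(t)$, and exponential decay of $(x-x_d,u-u_d)$, from a compact set of measure greater than $1-\varepsilon$.

*Proof.* Give the first layer the parameters $p_1=1$, $p_2=1/m$, $\gamma=2m$. Denote its gain by $\mathcal S_m$ and the range of $v$ by $\mathbb V_m$. As $m\to\infty$, the ends of $\mathbb V_m$ tend to those of $\mathbb S$, and $\mathcal S_m\to1$ locally uniformly on $\mathbb U$. If a signal $u$ and its rate stay in compact subsets of $\mathbb U$ and $\mathbb S$, then the signal that generates it,
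$$v=(\dot u+u/m)/\mathcal S_m(u),$$
stays in a compact subset of $\mathbb V_m$ for all large $m$.

The plant and the first layer form a strict-feedback system of order $n+1$ on $\mathbb X\times\mathbb U$, with input $v\in\mathbb V_m$. Applying the last observation to $u_d$ shows that this system satisfies Assumptions 1–3 for large $m$. Let $\mathcal R^{(m)}$ be its feasible region.

Take a point of $\mathcal R_1$ and a corresponding input $u$. Use $u(0)+\theta(u-u(0))$ on $[0,T]$, with $T$ large and then $\theta<1$ close to $1$. The solution is safe and ends near $(x_d,u_d)$. Continue by feedback linearization with $\dot u$ as the input. The resulting signal and its rate stay in compact subsets of $\mathbb U$ and $\mathbb S$, so the point belongs to $\mathcal R^{(m)}$ for all large $m$.

By dominated convergence, $\mu(\mathcal R_1\cap\mathcal R^{(m)})\to1$. Fix a large $m$ and apply Corollary 1 to the augmented system, with $\mu$ conditioned on $\mathcal R^{(m)}$. ∎

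## IV. Analytical Examples

The three examples below have no output corridor, and $\mathbb U=(-1,1)$ unless stated otherwise.

The first compares the APIR with clipping. For this linear plant, Theorem 3(b) attains every compact subset of $\mathcal R$ from the output alone. The description of $\mathcal R$ by moments used in the proof is classical [5].

**Proposition 1 (Clipping fails even with the full state).** Consider
$$\Big(\frac d{dt}-1\Big)\Big(\frac d{dt}-2\Big)\Big(\frac d{dt}-3\Big)y=u,\qquad x=(y,\dot y,\ddot y),\qquad y_d=0.$$
There is a finite subset of $\mathcal R$ such that no law $u=\operatorname{sat}(K(t)x+b(t))$ gives $x\to0$ from all of its points.

*Proof.* In suitable linear coordinates, $\dot z_i=i(z_i+u)$ for $i=1,2,3$. Put $\tilde u(s)=u(-\log s)$. A solution is bounded exactly when
$$z_i(0)=-\int_0^1is^{i-1}\tilde u(s)\,ds,\qquad i=1,2,3.\tag{13}$$
Inputs that vanish after a finite time give a dense convex subset of the set of points (13), and this subset contains a neighborhood of $0$. Hence $\theta$ times any point (13) belongs to $\mathcal R$ for $0<\theta<1$.

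For a nonzero polynomial $q$ of degree at most two, let $z^q$ be the point (13) with $\tilde u=\operatorname{sign}q$. Any input that gives a bounded solution from $\theta z^q$ satisfies $\int_0^1q\tilde u=\theta\int_0^1|q|$. As $\theta\to1$, such inputs therefore converge in measure to $\operatorname{sign}q$, uniformly in the choice of input.

Let $\mathcal A=\{z^q:q(1)>0\}$. The polynomials $s-a$ and $(s-a)(s-1+\nu)$, with $\nu\downarrow0$, show that the closure of $\mathcal A$ contains
$$\pm(1-2a,\ 1-2a^2,\ 1-2a^3),\qquad 0<a<1.$$
These vectors span $\mathbb R^3$. Thus some finite $\mathcal F\subset\mathcal A$ has $0$ in the interior of its convex hull.

Choose $t_1>0$ so small that the polynomials defining $\mathcal F$ are positive on $[e^{-t_1},1]$. Since inputs are bounded, we may also require the following for $\theta$ near $1$ and $t\le t_1$: the states issued from $\theta\mathcal F$ have $0$ in their convex hull, and so do those issued from $-\theta\mathcal F$.

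Fix $\theta$ sufficiently close to $1$, and suppose that a clipped law succeeds on $\theta\mathcal F\cup(-\theta\mathcal F)$. By the convergence in measure, at some $t\le t_1$ the input is positive on all solutions of the first group and negative on all solutions of the second. The affine command then has these signs on the two convex hulls. Both hulls contain $0$, a contradiction. ∎

The second example shows that the controller order cannot be reduced below one.

**Proposition 2 (One state is necessary).** Let $y^{(n)}=u$ with $n\ge2$. Let $u=\phi(t,y)$ be bounded, piecewise continuous in $t$, and locally Lipschitz in $y$ uniformly on bounded time intervals. The initial states from which $x\to0$ form a null set.

*Proof.* The closed-loop field has zero divergence, so its flow preserves Lebesgue measure. If the set had positive measure, Egorov's theorem would give a subset of positive measure on which $x(j)\to0$ uniformly along the integers $j$. The images of that subset would have measure tending to zero, which is impossible. ∎

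The last example shows that Theorem 3(b) does not extend to all nonlinear plants, for the APIR or for any other continuous design. It uses Ważewski's argument, which Polekhin applied to the inverted pendulum [21].

**Proposition 3 (An exceptional set is unavoidable).** Let $\ddot y=y-y^3+u$, $\mathbb U=(-\frac14,\frac14)$ and $y_d=1$. Then $\mathcal R=\mathbb R^2$. However, no admissible controller whose solutions depend continuously on the initial state gives $y\to1$ from every point of $\mathcal K=[-\frac12,\frac12]\times\{0\}$.

*Proof.* A bracket-generating control-affine system on a connected manifold is globally controllable if the Poisson stable points of its drift are dense and its input set contains a neighborhood of $0$ [22, Ch. 8]. Here the periodic orbits of the drift are dense, and the input field and its bracket with the drift span the plane. Hence $\mathcal R=\mathbb R^2$.

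Let $\mathcal K^+\subset\mathcal K$ contain the states for which, at some time $t$, we have $y(t)>\frac12$ and $y>-\frac12$ on $[0,t]$. Define $\mathcal K^-$ symmetrically. These sets are relatively open and disjoint.

At $y=\pm\frac12$ we have $\pm\ddot y\ge\frac18$. A solution from $\mathcal K$ therefore crosses $|y|=\frac12$ immediately after first reaching it. So the two endpoints of $\mathcal K$ lie in $\mathcal K^-$ and $\mathcal K^+$, and every solution that reaches $|y|=\frac12$ starts in one of these sets. Since $\mathcal K$ is connected, some solution has $|y|<\frac12$ for all time. ∎

## V. Conclusions

With sufficiently small leakage and a time-varying proportional command, the single state of the APIR differentiates the output and evaluates an arbitrary continuous feedback law. For known strict-feedback plants and uniformly admissible references, $n+1$ schedules cover any compact part of the feasible region. One schedule covers all but a set of arbitrarily small probability. The compatibility condition of [1] is thus a restriction of the backstepping command and not of the realization, and the APIR reaches sets of states that clipped affine commands cannot.

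The construction is not a practical tuning rule. It remains open how the attained region depends on bounds for the gains and the noise, and whether $n+1$ is the least number of schedules that always suffices.

## References

[1] S. Kumar, S. R. Kumar, and A. Sinha, "Admissibility-preserving control for strict-feedback nonlinear systems with asymmetric actuator constraints," arXiv:2608.15375, 2026.

[2] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *Int. J. Control*, vol. 10, 1969.

[3] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, 1992.

[4] H. J. Sussmann, E. D. Sontag, and Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[5] T. Hu and Z. Lin, *Control Systems with Actuator Saturation: Analysis and Design*. Birkhäuser, 2001.

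[6] C. Wen, J. Zhou, Z. Liu, and H. Su, "Robust adaptive control of uncertain nonlinear systems in the presence of input saturation and external disturbance," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[7] K. P. Tee, S. S. Ge, and E. H. Tay, "Barrier Lyapunov functions for the control of output-constrained nonlinear systems," *Automatica*, vol. 45, 2009.

[8] P. S. Trakas and C. P. Bechlioulis, "Output feedback adaptive performance control," arXiv:2608.15758, 2026.

[9] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[10] A. R. Teel and L. Praly, "Global stabilizability and observability imply semi-global stabilizability by output feedback," *Syst. Control Lett.*, vol. 22, 1994.

[11] L. B. Freidovich and H. K. Khalil, "Performance recovery of feedback-linearization-based designs," *IEEE Trans. Autom. Control*, vol. 53, 2008.

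[12] R. W. Brockett, "A stabilization problem," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999.

[13] L. Moreau and D. Aeyels, "Periodic output feedback stabilization of single-input single-output continuous-time systems with odd relative degree," *Syst. Control Lett.*, vol. 51, 2004.

[14] D. E. Miller, "A new approach to model reference adaptive control," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[15] Q. Xie and B. Zhou, "Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback," arXiv:2609.07281, 2026.

[16] B. Hanin and M. Sellke, "Approximating continuous functions by ReLU nets of minimal width," arXiv:1710.11278, 2017.

[17] G. C. Calafiore, S. Gaubert, and C. Possieri, "A universal approximation result for difference of log-sum-exp neural networks," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, 2020.

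[18] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[19] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, 1965.

[20] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

[21] I. Polekhin, "On topological obstructions to global stabilization of an inverted pendulum," *Syst. Control Lett.*, vol. 113, 2018.

[22] A. A. Agrachev and Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.
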